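# The Least and Most Valuable Transition Predictions in a Finite MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact transition predictions reveal the outcome of every action, including actions that are never taken. Their value therefore depends on a joint law that the MDP does not specify. We study how far this value can vary over the laws allowed by the block-feedback model of Lu et al. (2026), in terms of the number $N$ of payoff-irrelevant labels attached to each state. For rational rewards, we show that the least valuable exact predictor improves the long-run average reward by only $\widetilde O(1/N)$, and we prove a matching lower bound for a fair bet. We then determine the value of the most valuable predictor, up to two labels, by a convex program. This value stops growing at a finite $N$. Both extremes use dependence between the periods of a block that no prediction-free policy can detect, and we show that independent periods cannot reach them in general.

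## 1 Introduction

A decision maker who is offered forecasts usually has a model of the system but no model of the forecaster. A storage operator knows how prices evolve, and a trader knows the odds of a bet. What does this knowledge imply about the value of the forecasts, even if they are guaranteed to be correct?

Lu et al. (2026) give a framework in which to ask this question. Every $K$ periods, the decision maker receives predictions of the next $K$ transitions from each state under each covered action. Two requirements tie these predictions to the Markov decision process (MDP). *Consistency* requires each predicted row to be correct on average. *Compatibility* requires policies that ignore the predictions to experience the original MDP. Lu et al. compute and learn the optimal value for a given prediction law. They also note that their offline benchmark can change with the joint law of the potential outcomes.

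However, their results do not measure this effect. Compatibility imposes one constraint per trajectory, so there are exponentially many constraints. It also allows the periods of a block to be dependent, whereas the conference version (Lu et al., 2025) draws them independently.

In this work, we fix the MDP and optimize over the prediction law. We measure redundancy in the state by attaching one of $N$ labels that affect neither the rewards nor the dynamics of the original state. Such labels are useless without predictions, but they allow different histories to meet different future outcomes.

For example, suppose that each period offers a sure reward of $1/2$ or a fair bet paying $0$ or $1$. Exact predictions seem to guarantee an average of $3/4$, since one can bet only on wins. In fact, there are admissible exact predictions under which no policy earns more than $1/2+\widetilde O(1/N)$. With four labels, other admissible predictions yield averages approaching $0.8899\ldots$, and no number of labels yields more.

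### 1.1 Main Contributions

#### 1.1.1 The Least Valuable Predictor

For every aperiodic communicating MDP with rational rewards, we construct exact predictions that improve the average reward by $O(\log N/N)$. The bound holds even for an oracle that sees the whole future. For the fair bet, we prove that every admissible exact predictor improves it by $\Omega(1/(N\log^6N))$. The worst-case rate is therefore $\widetilde\Theta(1/N)$.

#### 1.1.2 The Most Valuable Predictor

We show that the largest average reward lies between $\Gamma(N-2)$ and $\Gamma(N)$, where $\Gamma$ is the value of a convex program on the original transitions. Consistency contributes linear capacity constraints, and compatibility contributes one entropy constraint. The main step is an exactly compatible construction that uses only two labels for memory, whatever the target accuracy. As a result, finitely many labels are as good as arbitrarily many.

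#### 1.1.3 Separation from Independent Phases

With independent periods, exact predictions in the fair bet always yield at least $3/4$. Under a nondegeneracy condition, independent periods also miss the upper extreme by $\Omega(1/\log^2N)$ in every MDP. Replacing independence by compatibility thus changes both ends of the range of values.

### 1.2 Related Literature

#### 1.2.1 Lookahead in MDPs

Merlis (2024, 2026) and Pla et al. (2026) study planning and learning with transition lookahead under a given joint law. Merlis et al. (2024) compute worst-case ratios for reward lookahead. The closest result is the value ordering of Lu et al. (2026), which compares information regimes under one coupling. We keep the information exact and vary the coupling.

#### 1.2.2 Extremal Dependence

Lai and Robbins (1976) and Meilijson and Nádas (1979) bound maxima and longest paths when only the marginals are known. Our capacity constraints are of this kind. Lally et al. (2026) bound counterfactual transitions in MDPs over all one-step couplings, and Yoon et al. (2008) observe that hindsight planning depends on how sampled outcomes are correlated. In our problem, the law of every prediction-free trajectory is also prescribed, and the number of states is bounded.

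#### 1.2.3 Entropy Constraints and Branching Random Walks

Our entropy constraint has the form of the information constraint of Gossner et al. (2006). Without capacities, the program gives the speed of a multitype branching random walk (Biggins, 1976), and we do not claim that quantity as new. Systems of $N$ particles approach such speeds at rate $1/\log^2N$ (Brunet and Derrida, 1997; Bérard and Gouéré, 2010). We show that this finite-size loss disappears under compatibility.

Two proofs borrow further ideas. The penalty in Appendix D is a form of the change-of-measure argument for directed polymers (Lacoin, 2010). The multiscale policy in Appendix B.2 resembles the walks on Laakso graphs in Mendel and Naor (2013).

## 2 Model and Prediction Laws

This section defines refinements and admissible prediction laws, and then reduces both to random tables.

### 2.1 MDPs and Refinements

Fix a finite MDP $\mathcal M=(\mathcal S,\mathcal A,P,r)$ with rewards in $[0,1]$. Throughout, we assume that $|\mathcal A|\ge2$ and that the uniformly random policy induces an irreducible aperiodic chain. Let $g^*$ be the optimal average reward without predictions.

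Let $\mathcal E=\{(s,a,s'):P(s'\mid s,a)>0\}$, and let $p_{\min}$ be the smallest positive transition probability. A *path* $w=(s_0,a_0,\ldots,s_t)$ is a sequence of consecutive transitions in $\mathcal E$. Its weight is $p(w)=\prod_jP(s_{j+1}\mid s_j,a_j)$. Positive constants $c,C$ depend only on $\mathcal M$.

**Definition 2.1 (Refinement).** An *$N$-label refinement* of $\mathcal M$ is an MDP on $\mathcal S\times[N]$ with rewards $r(s,a)$ and a kernel satisfying
$$\sum_{i'}\widetilde P\big((s',i')\mid(s,i),a\big)=P(s'\mid s,a).$$
In the *noise refinement* $\mathcal M^{(N)}$, each new label is uniform and independent of everything else.

A refinement is bisimilar to $\mathcal M$ (Givan et al., 2003), so its optimal average reward without predictions is also $g^*$.

Our running example, the *fair bet*, has states $\{-1,0,1\}$ and reward $r(s,a)=(1+s)/2$. From every state, *pass* leads to $0$, and *bet* leads to $\pm1$ with equal probability. Here $g^*=1/2$.

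### 2.2 Admissible Predictions and Extremal Gains

A prediction $(\Sigma_0,\ldots,\Sigma_{K-1})$ on a refinement assigns a next-state distribution to every state-action pair at each of the $K$ phases of a block. Uncovered actions are assigned their rows of $\widetilde P$. The next definition restates Assumption 2.1 of Lu et al. (2026).

**Definition 2.2 (Admissible law).** A prediction law is *admissible* if the following conditions hold.

1. Each block receives an independent draw from the law, revealed when the block begins.
2. *Consistency.* The mean of each predicted row is the corresponding row of $\widetilde P$.
3. Given the prediction and the past, the next state at phase $j$ follows the relevant row of $\Sigma_j$.
4. *Compatibility.* From every initial state, every policy that ignores predictions has the trajectory law given by $\widetilde P$.

The law is *exact* if every row is almost surely a point mass.

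A block-feedback policy acts on the current state, phase, and prediction. The *gain* from an initial state is the supremum over these policies of
$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}r(S_t,A_t).$$
Let $g_N^+$ be the supremum of the gain over $N$-label refinements, block lengths, admissible laws, and initial states. Let $g_N^-$ be the corresponding infimum over exact admissible laws.

Our proofs bound expected rewards over long finite horizons. By Abel summation, the same bounds apply to the limit points of the normalized discounted value $(1-\gamma)V^*$ as $\gamma\uparrow1$.

### 2.3 Random Tables

A *table* with $n$ labels is a sequence of maps $Z_j:(\mathcal S\times[n])\times\mathcal A\to\mathcal S\times[n]$ that use only transitions in $\mathcal E$. A path is *realized* from label $i$ if playing its actions from $(s_0,i)$ produces its states. Under exact predictions, backward induction gives a block-feedback policy that follows a best realized path in each block.

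**Lemma 2.1 (Row and path identities).** *Under an admissible law, the trajectories of all policies can be generated by one infinite random table with the following properties.*

- **(R)** *Each entry $Z_t((s,i),a)$ has state component $s'$ with probability $P(s'\mid s,a)$.*
- **(P)** *From every label at time zero, each path $w$ is realized with probability $p(w)$.*

The *offline oracle* observes this entire table.

For the converse, consider a random table of length $K$ with $n$ labels, one of which is designated as initial. We call it *fair* if each path $w$ of length $K$ is realized from the initial label with probability $p(w)$. Its *load* at phase $j$ is
$$\sigma_j(s'\mid s,a)=\sum_{i=1}^n\mathbb P\big(Z_j((s,i),a)\in\{s'\}\times[n]\big).$$

**Lemma 2.2 (From tables to predictions).** *Suppose that a fair table has $n<N$ labels and that $\sigma_j\le NP$ for every $j$. Then $\mathcal M^{(N)}$ has an exact admissible law under which the paths realized in a block, from any label, are those realized by the table from its initial label.*

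Both lemmas are proved in Appendix A.

## 3 The Least Valuable Predictor

We first ask how much an exact predictor is guaranteed to be worth.

### 3.1 Exact Predictions with Little Value

**Theorem 3.1 (Nearly Worthless Exact Predictions).** *If the rewards are rational, then for every $N\ge2$,*
$$g^*\le g_N^-\le g^*+\frac{C\log N}{N}.$$
*For arbitrary rewards, the last term becomes $C\log N/\sqrt N$. Both upper bounds are achieved on $\mathcal M^{(N)}$ and hold for the offline oracle as well.*

The construction uses the label to record how far the recent reward exceeds $g^*$ per period. Any one prediction-free policy is unlikely to build up a large excess. We make these unlikely events occur together for all policies. Outside a single rare event, the table then contains no lucky path for the decision maker to find. Appendix B.1 contains the proof.

### 3.2 A Matching Lower Bound

**Theorem 3.2 (Guaranteed Value in the Fair Bet).** *For the fair bet and every $N\ge1$,*
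$$g_N^-\ge\frac12+\frac{c}{N\log^6(2N)}.$$

When two paths with different winnings reach the same labeled state at the same time, an informed decision maker can choose the better one. The proof, in Appendix B.2, uses a prediction-free policy whose winnings spread over more values than there are labeled states. It does so at all scales at once, which forces such meetings to be frequent or costly.

## 4 The Most Valuable Predictor

We next describe the best long-run performance that admissible predictions can support.

### 4.1 A Program over Transition Frequencies

For a probability vector $x$ on $\mathcal E$, write $x(s)=\sum_{a,s'}x(s,a,s')$ and
$$r(x)=\sum_{\mathcal E}x(s,a,s')\,r(s,a),\qquad I(x)=\sum_{\mathcal E}x(s,a,s')\log\frac{x(s,a,s')}{x(s)P(s'\mid s,a)}.$$
The function $I+\log|\mathcal A|$ is a relative entropy. Hence $I$ is continuous, convex, and at least $-\log|\mathcal A|$. We call $x$ a *flow* if its first and last marginals agree.

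**Definition 4.1 (Capacitated value).** For $\beta\in[1,\infty]$, let
$$\Gamma(\beta)=\max\{r(x):\ x\text{ is a flow},\ I(x)\le0,\ x\le\beta P\},$$
and let $\bar g=\Gamma(\infty)$.

The constraint $I(x)\le0$ says that the divergence of the observed transitions from $P$ cannot exceed the entropy of the actions given the state.

### 4.2 Characterization and Saturation

**Theorem 4.1 (Value of the Best Predictor).** *For every $N\ge3$,*
$$\Gamma(N-2)\le g_N^+\le\Gamma(N).$$
*The lower bound is approached by exact laws on $\mathcal M^{(N)}$. The upper bound holds for all $N\ge1$ and for the offline oracle.*

For the lower bound, each block begins with a random key, which is a sequence of actions. Paths that play the key retain a special label under which the table is favorable. The prediction reveals the key, while a prediction-free policy rarely guesses it. This gives approximate compatibility. To make it exact, we cancel the bias using correcting tables of small total probability. The main difficulty is to keep this probability small when the favorable part of the block is much longer than the key. Appendix C gives the construction.

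**Corollary 4.1 (Finite Saturation).** *If $N\ge2+1/p_{\min}$, then $g_N^+=\bar g$. For every $N\ge3$,*
$$\frac{N-3}{N-1}\big(\Gamma(N)-g^*\big)\le g_N^+-g^*\le\Gamma(N)-g^*.$$

Thus the program determines the largest value of predictions within a factor that does not depend on the MDP. For the fair bet, $\bar g=0.8899\ldots$ is the number in $(1/2,1)$ whose binary entropy is half a bit, and $g_N^+=\bar g$ for all $N\ge4$. Appendix C.3 verifies these statements.

## 5 Comparison with Independent Phases

A law has *independent phases* if $\Sigma_0,\ldots,\Sigma_{K-1}$ are independent. Rows within a phase may still be arbitrarily dependent. Let $g_{\max}$ be the largest mean reward of a cycle in $\mathcal E$.

**Theorem 5.1 (Limits of Independent Phases).** *Consider an admissible law with independent phases on an $N$-label refinement.*

1. *In the fair bet, exact predictions have gain at least $3/4$.*
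2. *If $\bar g<g_{\max}$, then the gain is at most $\bar g-c/\log^2(2N)$, even for the offline oracle.*

The proof is in Appendix D. Under the condition in part 2, independent phases need $\exp(\Omega(\varepsilon^{-1/2}))$ labels to come within $\varepsilon$ of $\bar g$. For general admissible laws, the number needed does not depend on $\varepsilon$. Table 1 collects the comparisons.

| Predictor | All admissible laws | Independent phases |
|---|---|---|
| Least valuable exact, in the fair bet | $1/2+\widetilde\Theta(1/N)$ | at least $3/4$ |
| Most valuable, when $\bar g<g_{\max}$ | $\bar g$ once $N\ge2+1/p_{\min}$ | at most $\bar g-c/\log^2(2N)$ |

*Table 1: Extremal gains with $N$ labels.*

## 6 Conclusion

An MDP and a guarantee of perfect accuracy do not determine the value of transition predictions. With $N$ redundant labels and rational rewards, the value can be as small as $\widetilde O(1/N)$, and this rate cannot be improved in general. The largest value is given by a convex program up to two labels and saturates at a finite $N$.

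Three questions remain open. We do not determine $g_N^+$ exactly below saturation, including at $N=1$. We do not know the best rate in Theorem 3.1 for irrational rewards. Finally, Theorem 3.2 concerns one MDP, and other MDPs can have faster rates.

## Appendix Roadmap

Appendix A establishes the reduction to tables. Appendices B and C treat the least and most valuable predictors, and Appendix D treats independent phases. Notation introduced within a proof is local to that proof.

## A Random Tables

### A.1 Proof of Lemma 2.1

We use the coupling of Lu et al. (2026). Given the predictions, draw every table entry independently from its predicted row. By conditions 1 and 3, following the table reproduces the trajectory law of every policy. Consistency gives (R). Compatibility, applied to the policy that plays the actions of $w$, gives (P). ∎

### A.2 Proof of Lemma 2.2

Add $N-n$ labels that cannot be reached from the original ones. At phase $j$, give each new row an independent successor state with law $(NP-\sigma_j)/(N-n)$. This is a probability distribution because $\sigma_j\le NP$ and each row of $\sigma_j$ sums to $n$. At every phase, the row laws now average to $P$ over the $N$ labels.

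Next, replace the phase-zero rows of every label by those of the initial label. Draw independent uniform $U_1,\ldots,U_K\in\mathbb Z_N$, and rename label $i$ at time $j\ge1$ as $i+U_j$. Use the resulting table as an exact prediction. It realizes the paths stated in the lemma, and conditions 1 and 3 hold by construction.

At phase $j\ge1$, a fixed row is a copy of a row with a uniform label, so its successor state has law $P$. At phase zero, the same conclusion follows from fairness, summed over later states. In both cases $U_{j+1}$ makes the successor label uniform and independent. This proves consistency.

Finally, fix a path $w$ of length $t\le K$ and labels for times $1,\ldots,t$. If the table realizes $w$, exactly one value of $(U_1,\ldots,U_t)$ produces these labels. The labeled path therefore has probability $p(w)N^{-t}$. Independence extends this formula across blocks. Multiplying by the action probabilities of a prediction-free policy proves compatibility. ∎

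## B The Least Valuable Predictor

### B.1 Proof of Theorem 3.1

Ignoring predictions gives $g_N^-\ge g^*$. For the upper bounds, we may assume that $N$ is large, since small $N$ is covered by increasing $C$.

Let $q\ge1$ be an integer, to be chosen in Step 4, and set
$$\hat r=\lceil qr\rceil,\qquad\kappa=\max_{s,a}\big(\hat r(s,a)/q-r(s,a)\big),\qquad B=\lfloor Np_{\min}\rfloor-2,\qquad b=B/q.$$
Both choices of $q$ will make $b\to\infty$ as $N\to\infty$.

Since $\mathcal M$ is communicating, there is a bias function $h$ satisfying
$$r(s,a)-g^*\le h(s)-\sum_{s'}P(s'\mid s,a)h(s')\quad\text{for all }s,a$$
(Puterman, 1994). Put $H=1+\max h-\min h$ and $K=\lfloor b^2/(10H^2\log b)\rfloor$.

**Step 1. Define a counter.** Let $c_j=\lceil(j+1)q(g^*+\kappa)\rceil-\lceil jq(g^*+\kappa)\rceil$. The labels are $\{0,\ldots,B-1,\infty\}$, with initial label $0$. At phase $j$, define
$$y^+=\max\{0,\ y+\hat r(s,a)-c_j\},$$
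replaced by $\infty$ if this is at least $B$. We call reaching $\infty$ an *overflow*. A path of length $K$ without overflow satisfies $\sum_j(\hat r(s_j,a_j)-c_j)\le B-1$. Its reward is therefore at most
$$K(g^*+\kappa)+b.\tag{1}$$

**Step 2. Bound the overflow probability.** Consider any policy in $\mathcal M$ without predictions. If the counter overflows, then the segment since it was last zero satisfies $\sum(\hat r-c_j)\ge B$. On that segment, $\sum(r-g^*)\ge b-1$.

On any fixed segment, the bias inequality bounds $\sum(r-g^*)$ by $H$ plus a martingale. Each increment of the martingale lies in an interval of length $H$. For large $b$ we have $b-1-H\ge b/2$. The Azuma–Hoeffding inequality and a union bound over segments give
$$\mathbb P(\text{overflow})\le K^2\exp\Big(-\frac{b^2}{2KH^2}\Big)\le b^4\cdot b^{-5}=\frac1b.$$

**Step 3. Place all overflows on one event.** Define $u_K(s,y)=\mathbf 1\{y\ne\infty\}$ and, for $j<K$,
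$$m_j(s,y,a)=\sum_{s'}P(s'\mid s,a)\,u_{j+1}(s',y^+),\qquad u_j(s,y)=\min_am_j(s,y,a).$$
Thus $u_j$ is the smallest probability of avoiding overflow, and $u_j(s,\infty)=0$. By Step 2, $u_0(s,0)\ge1-1/b$. We lower $u_0(s,0)$ to $1-1/b$ for every $s$, which preserves $u_j\le m_j$.

Define a kernel $\widehat P_j$ as follows. The next state is drawn from $P$. Independently, the next label is $y^+$ with probability $u_j/m_j$ and is $\infty$ otherwise, where $0/0=0$. Then $\widehat P_ju_{j+1}=u_j$ for every action. Hence $u$ and $1-u$ are nonnegative martingales under every action sequence.

For $\phi\in\{u,1-u\}$, let the *$\phi$-table* have independent entries drawn from the Doob transform
$$\widehat P_j(s',y'\mid s,y,a)\,\frac{\phi_{j+1}(s',y')}{\phi_j(s,y)}.$$
Rows with $\phi_j=0$ are unreachable from the initial label, and we draw them from $\widehat P_j$. This table realizes a labeled path with its $\widehat P$-probability multiplied by $\phi_K/\phi_0$.

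Use the $u$-table with probability $1-1/b$ and the $(1-u)$-table with probability $1/b$. The weighted factors sum to $u_K+(1-u_K)=1$, so each labeled path has exactly its $\widehat P$-probability. Summing over labels shows that the mixture is fair.

In the $u$-table, every labeled state reached from the initial label has $u_j>0$. The label therefore follows the counter and never overflows. Every realized path satisfies (1).

**Step 4. Conclude.** The table has $B+1<N$ labels, and its load is at most $B+1\le Np_{\min}$. Lemma 2.2 gives an exact admissible law on $\mathcal M^{(N)}$. In each block, with probability at least $1-1/b$, bound (1) holds simultaneously from all initial states. The average reward of the oracle is therefore at most
$$g^*+\kappa+\frac bK+\frac1b\le g^*+\kappa+\frac{C\log b}{b}.$$
For rational rewards, take $q$ to be a common denominator. Then $\kappa=0$ and $b=\Theta(N)$. In general, take $q=\lceil\sqrt N\rceil$, so that $\kappa\le N^{-1/2}$ and $b=\Theta(\sqrt N)$. ∎

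### B.2 Proof of Theorem 3.2

Fix a refinement, an exact admissible law, and a labeled state $v_0$ at the start of a block. The *winnings* of a path are the sum of its states after the first. Let $X_t(v)$ be the largest winnings that the table allows from labeled state $v$ at phase $t$ until the end of the block. It suffices to prove
$$\mathbb EX_0(v_0)\ge\frac{cK}{N\log^6(2N)},\tag{2}$$
because the decision maker can maximize the winnings in every block.

Along any trajectory $v_t=(s_t,i_t)$, define the loss
$$d_t=X_t(v_t)-s_{t+1}-X_{t+1}(v_{t+1})\ge0.$$
By compatibility, a prediction-free policy sees independent fair bets and has expected winnings zero. Telescoping gives, for every such policy,
$$\mathbb EX_0(v_0)=\mathbb E\sum_{t<K}d_t.\tag{3}$$
We construct a prediction-free policy with a large expected loss. Set
$$J=\lceil\log_2(6N)\rceil,\qquad n=J2^J,\qquad D=1024J^2n,\qquad T=nD=1024J^44^J.$$

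**Step 1. Define a multiscale target.** The policy works in rounds of $T$ periods. It maintains an integer target, and both the target and the winnings are measured from the start of the round. It bets exactly when its winnings differ from the target.

A *move* shifts the target by $\pm1$ and then holds it for $D$ periods. A level-zero *routine* is empty. A level-$j$ routine draws an independent uniform sign and has three parts:

1. Make $2^{j-1}$ moves in the direction of the sign.
2. Run two routines of level $j-1$.
3. Make $2^{j-1}$ moves in the opposite direction.

Such a routine has $j2^j$ moves and returns the target to its starting value. Each round is one routine of level $J$.

**Step 2. Show that the policy tracks the target.** Let $Y_k$ be a simple symmetric random walk from zero. Let $\varphi_k(d)$ be the probability that the walk started at $d\ge0$ avoids zero through step $k$. The reflection principle gives $\varphi_k(d)=\mathbb P(-d<Y_k\le d)$. By parity, for $k\ge1$,
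$$0\le\varphi_k(d+1)-\varphi_k(d)\le\max_y\mathbb P(Y_k=y)\le k^{-1/2}.$$

Let $t$ be the end of a move, and let $\Delta_\tau$ be the distance between the winnings and the target at time $\tau$. The process $\varphi_{t-\tau}(\Delta_\tau)$ starts the round at zero and is a martingale between target shifts. A shift at time $t-kD$ increases it by at most $(kD)^{-1/2}$. Therefore
$$\mathbb P(\Delta_t>0)\le\sum_{k=1}^n(kD)^{-1/2}\le2\sqrt{n/D}=\frac1{16J}.\tag{4}$$

**Step 3. Count labeled states.** Fix a round, and select one of its level-one routines uniformly and independently. Let $t$ be the end of that routine's outward move. For $1\le j\le J$, let $t_j$ and $b_j$ be the starting time and the sign of the level-$j$ routine containing it. Between $t_j$ and $t$, the target changes by
$$\zeta_j=\sum_{i\le j}b_i2^{i-1},$$
which has the sign of $b_j$. Let $\rho_j=\sum_{t_j\le\tau<t}d_\tau$. Call the outcome *good* if the winnings equal the target at times $t,t_1,\ldots,t_J$, and $\rho_j<|\zeta_j|$ for all $j$. Targets at these times are read before the next shift.

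Condition on the table, the selected routine, and all signs other than $b_1,\ldots,b_J$. The outcome is then a function of a uniform vector $b\in\{\pm1\}^J$. Take two distinct good vectors, and let $j$ be the highest index at which they differ. Their trajectories agree until time $t_j$. For each of them,
$$X_{t_j}(v_{t_j})-X_t(v_t)=\zeta_j+\rho_j$$
has the sign of its own $b_j$. The two trajectories must therefore occupy different labeled states at time $t$. There are only $3N$ labeled states, so
$$\mathbb P(\text{good})\le3N/2^J\le1/2.$$

**Step 4. Bound the loss of a round.** Put $a_j=2^j/(16J)$. The variable $\zeta_j$ is uniform on the $2^j$ odd integers in $(-2^j,2^j)$. Hence $\mathbb P(|\zeta_j|\le a_j)\le2a_j/2^j=1/(8J)$. By (4), the policy misses the target at one of the $J+1$ specified times with probability at most $1/8$. Combining these bounds with Step 3 gives
$$\sum_{j=1}^J\mathbb P(\rho_j>a_j)\ge\frac14.$$

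Let $\rho$ be the total loss of the round. The selected level-$j$ routine is uniform among $2^{J-j}$ disjoint routines, so $\mathbb E\rho_j\le2^{j-J}\mathbb E\rho$. Markov's inequality now yields
$$\mathbb E\rho\ge\frac{2^J}{64J^2}.$$

If $K\ge T$, the block contains at least $K/(2T)$ complete rounds. Then (3) gives $\mathbb EX_0(v_0)\ge cK/(J^62^J)$.

If $K<T$, the decision maker can choose between always betting and always passing. This gives
$$\mathbb EX_0(v_0)\ge\mathbb E\max\{Y_K,0\}\ge c\sqrt K\ge cK/\sqrt T.$$
Since $2^J\le12N$, both cases imply (2). ∎

## C The Most Valuable Predictor

### C.1 Upper Bound in Theorem 4.1

Run any policy, possibly an offline one, for $T$ periods from a fixed labeled state. Let $W$ be its path in $\mathcal M$, let $q$ be the law of $W$, and let $x_T$ be the time-averaged law of its transitions.

A transition $(s,a,s')$ at time $t$ requires one of the $N$ entries $Z_t((s,i),a)$ to lead to $s'$. Thus (R) gives $x_T\le NP$.

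The policy can follow only realized paths, so (P) gives $q(w)\le p(w)$. Write $\mathsf H$ for entropy. The chain rule and concavity of conditional entropy give
$$\mathsf H(W)\le\sum_{t<T}\mathsf H(A_t,S_{t+1}\mid S_t)\le T\,\mathsf H_{x_T}(A,S'\mid S).$$
Consequently,
$$0\ge\mathbb E\log\frac{q(W)}{p(W)}=-\mathsf H(W)-\mathbb E\log p(W)\ge T\,I(x_T).$$
The first and last marginals of $x_T$ differ by at most $1/T$ in each coordinate. Every limit point of $x_T$ is therefore feasible for $\Gamma(N)$, even if the policy varies with $T$. The expected average reward is $r(x_T)$, which proves the bound. ∎

### C.2 Lower Bound in Theorem 4.1

We construct a fair table with two labels and load at most $NP$, and then apply Lemma 2.2.

**Step 1. Choose favorable loops.** Fix $\varepsilon>0$. The stationary flow $x^0$ of the uniformly random policy is positive on $\mathcal E$. It satisfies $I(x^0)=-\log|\mathcal A|$ and $x^0\le P/2$. Mixing it with an optimizer for $\Gamma(N-2)$ gives a flow $x$ with
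$$0<x<(N-2)P\ \text{ on }\mathcal E,\qquad I(x)<0,\qquad r(x)\ge\Gamma(N-2)-\varepsilon.$$
Let $Q(a,s'\mid s)=x(s,a,s')/x(s)$. Choose $\eta\in(0,\varepsilon)$ small enough for two properties to hold. First, $x+4\eta\le(N-2)P$ on $\mathcal E$. Second, $\sum_{\mathcal E}y\log(Q/P)\le I(x)/2$ whenever $\|y-x\|_1\le\eta$.

Fix a state $o$. Let $\mathcal W$ be the set of length-$m$ paths from $o$ to $o$ whose transition frequencies are within $\eta$ of $x$ in $\ell_1$. Each such loop has reward at least $m(r(x)-\eta)$ and satisfies $p(w)\ge e^{-mI(x)/2}Q(w)$.

The chain $Q$ is irreducible and aperiodic with stationary flow $x$, so $Q(\mathcal W)\to x(o)>0$ as $m\to\infty$. We can therefore fix $m$ such that
$$\sum_{w\in\mathcal W}p(w)\ge2,$$
and such that every state has a path of length $m$ to $o$.

**Step 2. Define three kinds of stages.** A *plain table* has one label. Let $\nu$ denote the law of a plain table of the relevant length whose entries are drawn independently from $P$. It realizes each path $u$ with probability $p(u)$.

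A *box* is a product $C=C_0\times C_1\times\cdots$ of subsets of $\mathcal S\times\mathcal A$, one per phase. A path lies in $C$ if its sequence of state-action pairs does.

A *stage* is a random pair $(G,C)$ consisting of a plain table and a box. It defines a table with labels *in* and *out*:

- Rows with label *in* move according to $G$. At phase $j$, they keep their label if $(s,a)\in C_j$ and switch to *out* otherwise.
- Rows with label *out* keep their label and move according to an independent draw from $\nu$.

Let $f(u)$ be the probability that the path $u$ is realized from label *in*. Let $b(u)$ be the probability that it is realized from label *in* and ends with that label. Each stage below has a set $\mathcal G$ of plain tables and a number $z>0$ such that
$$z\,b(u)=\nu(G\in\mathcal G,\ G\text{ realizes }u)\quad\text{for every path }u\text{ of the stage's length}.\tag{5}$$

*Key stage of length $\ell$.* Draw $G\sim\nu$, and let $C_j=\mathcal S\times\{a_j\}$ for independent uniform actions $a_j$. Then (5) holds with $z=|\mathcal A|^\ell$ and with $\mathcal G$ the set of all plain tables. Given the key, a path uses one independent $P$-distributed entry per phase, so $f=p$.

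*Entry stage of length $m$.* Let $G$ be a fixed plain table $G_o$ that realizes a path to $o$ from every state. To construct it, consider each phase $j$ and each state that can reach $o$ in exactly $m-j$ steps, and include the first transition of one such path. Fill the other entries with arbitrary transitions in $\mathcal E$. Let $C$ be the full box. Then (5) holds with $\mathcal G=\{G_o\}$ and $z=\nu(G_o)$.

*Loop stage of length $m$.* Let $\mathcal G$ be the set of plain tables that realize some loop in $\mathcal W$. For each $G\in\mathcal G$, partition $(\mathcal S\times\mathcal A)^m$ into boxes, each containing exactly one loop of $\mathcal W$ realized by $G$. Such a partition exists by repeated splitting. A box containing two of these loops can be cut along a coordinate where they differ, and both parts still contain a loop. Write $C(G,w)$ for the box containing $w$.

Set $z=\sum_{w\in\mathcal W}p(w)\ge2$. Draw $w\in\mathcal W$ with probability $p(w)/z$, draw $G$ from $\nu$ conditioned on realizing $w$, and take $C=C(G,w)$. Then
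$$z\,b(u)=\sum_{G\in\mathcal G}\nu(G)\,\mathbf 1\{G\text{ realizes }u\}\sum_{\substack{w\in\mathcal W\\G\text{ realizes }w}}\mathbf 1\{u\in C(G,w)\}.$$
The inner sum equals one because the boxes form a partition. This proves (5).

**Step 3. Compute the bias of the main table.** The *main table* has initial label *in* and concatenates independent stages. Stage $0$ is a key stage of length $\ell$, stage $1$ is an entry stage, and stages $2,\ldots,n$ are loop stages. A final key stage pads the length to $K$, which is fixed in Step 5. Subscripts on $f,b,z,\mathcal G$ indicate the stage.

From any state, the decision maker can play the key, travel to $o$, and follow the $n-1$ selected loops. The main table therefore always realizes a path with reward at least
$$(n-1)m\,(r(x)-\eta).\tag{6}$$

Split a path of length $K$ by stages as $u=u_0u_1\cdots u_{n+1}$. Let $F_k$ be the probability that $u_k\cdots u_{n+1}$ is realized from label *in*, with $F_{n+2}=1$. Write $p_{>k}=\prod_{i>k}p(u_i)$. Conditioning on the label after stage $k$ gives
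$$F_k=b_k(u_k)F_{k+1}+\big(f_k(u_k)-b_k(u_k)\big)p_{>k}.$$
Equivalently,
$$F_k-p(u_k)p_{>k}=b_k(u_k)\big(F_{k+1}-p_{>k}\big)+\big(f_k(u_k)-p(u_k)\big)p_{>k}.$$
We unroll this recursion and use $f=p$ in the two key stages. The main table then realizes $u$ with probability
$$p(u)+\sum_{k=1}^n\Delta_k(u),\qquad\Delta_k(u):=\Big(\prod_{i<k}b_i(u_i)\Big)\big(f_k(u_k)-p(u_k)\big)\,p_{>k}.\tag{7}$$

**Step 4. Cancel the bias.** Let $\nu_2$ be the law of a two-label table of length $m$ with independent entries, each having a $P$-distributed state and an independent uniform label. Let $\delta>0$ be the smallest probability that $\nu_2$ assigns to a two-label table of length $m$.

For $1\le k\le n$, let $\alpha_k$ be the law of the two-label table of stage $k$. Then
$$\alpha_k'=(1+\delta)\nu_2-\delta\alpha_k$$
is a probability law. From label *in*, it realizes $u_k$ with probability $p(u_k)-\delta\big(f_k(u_k)-p(u_k)\big)$.

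We define the *$k$th corrector* as follows. Draw independent plain tables $G_i\sim\nu$ for all stages, and apply each to both labels without changing the label. If $G_i\in\mathcal G_i$ for every $i<k$, replace stage $k$ by an independent draw from $\alpha_k'$. By (5), this corrector realizes $u$ with probability
$$p(u)-\delta z_0\cdots z_{k-1}\,\Delta_k(u).\tag{8}$$

Mix the main table and the correctors with probabilities proportional to $1$ and $\lambda_k=(\delta z_0\cdots z_{k-1})^{-1}$, respectively. By (7) and (8), all bias terms cancel, so the mixture is fair. Since $z_1\le1$ and $z_k\ge2$ for $2\le k\le n$,
$$\sum_{k=1}^n\lambda_k\le\frac{3\,|\mathcal A|^{-\ell}}{\delta\,\nu(G_o)}.$$
This bound does not depend on $n$. Choose $\ell_0$ so that it is at most $\eta$ for all $\ell\ge\ell_0$. The correctors then have total probability at most $\eta$.

**Step 5. Bound the load.** Let $D=\lceil1/\eta\rceil$ and $K=\ell_0+(D+n)m$. Draw $\ell$ uniformly from $\{\ell_0,\ldots,\ell_0+Dm-1\}$, and use the mixture from Step 4 for this value of $\ell$. The resulting table is still fair.

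Fix a phase $j$ and a transition $e=(s,a,s')$, and first consider the main table. The successor state in row $((s,\textit{out}),a)$ has law $P$. Given $\ell$ and the selected loops, the same is true of row $((s,\textit{in}),a)$, with two exceptions.

- Phase $j$ may lie in the entry stage. This has probability at most $1/D\le\eta$.
- A selected loop may use $(s,a)$ at phase $j$. The row then leads to $s'$ only if that loop uses $e$. Since $j-\ell$ is uniform modulo $m$, this probability is at most the expected frequency of $e$ in a loop, which is at most $x(e)+\eta$.

The correctors add at most $2\eta$ to the load. Hence
$$\sigma_j(s'\mid s,a)\le2P(s'\mid s,a)+x(e)+4\eta\le NP(s'\mid s,a).$$

**Step 6. Conclude.** Lemma 2.2 gives an exact admissible law on $\mathcal M^{(N)}$. By (6), its gain is at least
$$(1-\eta)\,\frac{(n-1)m}{\ell_0+(D+n)m}\,\big(r(x)-\eta\big).$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves $g_N^+\ge\Gamma(N-2)$. ∎

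### C.3 Proof of Corollary 4.1 and the Fair-Bet Value

If $N-2\ge1/p_{\min}$, every flow satisfies the capacity constraints. Then $\Gamma(N-2)=\Gamma(N)=\bar g$.

For the second claim, note that $\Gamma$ is concave because its constraints are jointly convex in $(x,\beta)$. Also $\Gamma(1)\ge g^*$ by Appendix C.1. Therefore
$$\Gamma(N-2)\ge\frac2{N-1}\,g^*+\frac{N-3}{N-1}\,\Gamma(N),$$
and Theorem 4.1 completes the proof. ∎

In the fair bet, consider a flow with state marginal $\pi$. The log-sum inequality gives
$$I(x)\ge\mathrm{KL}\big(\pi\,\big\|\,(\tfrac14,\tfrac12,\tfrac14)\big)-\log2,$$
with equality when successive states are independent. Among marginals with mean reward $g$, the divergence is minimized by the exponential tilt $\big((1-g)^2,\,2g(1-g),\,g^2\big)$. Its value is $2\log2-2\mathsf H(g)$, where $\mathsf H(g)$ is the binary entropy in nats. Thus reward $g$ is feasible exactly when $\mathsf H(g)\ge\frac12\log2$, which gives the stated value of $\bar g$.

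## D Proof of Theorem 5.1

With independent phases, the maps $Z_t$ in Lemma 2.1 are independent over time. The current labeled state of a policy that reads only $Z_0,\ldots,Z_{t-1}$ before time $t$ is then independent of $Z_t$.

For part 1, bet exactly when the current entry shows a win. By (R), this policy wins with probability $1/2$ in each period and never loses. Its average reward is $3/4$.

For part 2, independence and (R) show that (P) holds from every labeled state at every time. We use this stronger identity in Step 2.

**Step 1. Choose a change of measure.** For $\theta\ge0$, let $e^{\Lambda(\theta)}$ and $h_\theta>0$ be the Perron eigenvalue and right eigenvector of the matrix with entries $\sum_aP(s'\mid s,a)e^{\theta r(s,a)}$. Define
$$\xi(s,a,s')=\theta r(s,a)-\Lambda(\theta)+\log\frac{h_\theta(s')}{h_\theta(s)},\qquad Q(a,s'\mid s)=P(s'\mid s,a)\,e^{\xi(s,a,s')}.$$
Then $Q$ is a Markov kernel. Its stationary flow $x_\theta$ satisfies
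$$I(x_\theta)=\sum_{\mathcal E}x_\theta\,\xi=\theta r(x_\theta)-\Lambda(\theta).$$
This quantity is continuous in $\theta$ and equals $-\log|\mathcal A|$ at zero.

A best cycle gives $\Lambda(\theta)\ge\theta g_{\max}-C$. Together with $I\ge-\log|\mathcal A|$, this implies $r(x_\theta)\ge g_{\max}-C/\theta$, after increasing $C$. For large $\theta$ we thus have $r(x_\theta)>\bar g$, which forces $I(x_\theta)>0$. We can therefore fix $\theta>0$ with $I(x_\theta)=0$. For this value, $\Lambda(\theta)/\theta=r(x_\theta)\le\bar g$.

Let $X(w)$ be the sum of $\xi$ along a path $w$. Then $Q(w)=p(w)e^{X(w)}$, and a path of length $t$ has reward at most
$$t\bar g+X(w)/\theta+C.\tag{9}$$
Under $Q$, the stationary mean of $\xi$ is zero. For a finite irreducible chain, the asymptotic variance of a centered additive functional vanishes only if its sum over every cycle vanishes. The sum of $\xi$ over a best cycle is positive, so its asymptotic variance is positive.

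Put $z=\log(10|\mathcal S|N)$. By the central limit theorem for finite chains, there is an integer $n\le C\log^2(2N)$ such that, from every state, a $Q$-path of length $n$ has $X>z$ with probability at least $1/4$.

**Step 2. Penalize large increments.** Divide $kn$ periods into $k$ windows of length $n$. Let $M(w)$ count the windows on which the sum of $\xi$ along $w$ exceeds $z$. Summing over paths from the initial state and using the Markov property gives
$$\sum_wp(w)\,e^{X(w)}\,2^{-M(w)}=\mathbb E_Q\,2^{-M}\le(7/8)^k.$$
By (P) and Jensen's inequality,
$$\mathbb E\max_{w\text{ realized}}\big(X(w)-M(w)\log2\big)\le k\log(7/8).$$

Call a window *exceptional* if it realizes a path with $X>z$ from some labeled state. Since (P) holds at the start of each window, this has probability at most $|\mathcal S|Ne^{-z}=1/10$. For every realized path, $M(w)$ is at most the number of exceptional windows. It follows that
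$$\mathbb E\max_{w\text{ realized}}X(w)\le k\Big(\log\frac78+\frac{\log2}{10}\Big)\le-0.06\,k.$$
Substituting into (9) and letting $k\to\infty$ bounds the average reward of the oracle by $\bar g-0.06/(\theta n)\le\bar g-c/\log^2(2N)$. ∎
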